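# The slope heuristic in high-dimensional mixtures of experts: AIC is the minimal penalty, and the optimal multiplier is 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of components of a mixture of experts (MoE) is often chosen by the slope heuristic: estimate the minimal penalty from the data, then double it. We analyse this rule for polynomial softmax-gated MoE models with selected variables, low-rank means and unknown block-diagonal covariances. The response dimension $Q$ grows, and the sample size is at least $Q^{1+a}$. The true density consists of separated experts, each of which may hide weakly separated sub-experts. We determine the maximized log-likelihood and the Kullback–Leibler loss of the maximum likelihood estimator to first order, with exact constants. A superfluous parameter gains twice what Wilks' theorem predicts, so the dimension jump occurs exactly at Akaike's penalty. Doubling this penalty is not optimal, and can multiply the oracle loss by more than $2.3$. Multiplying it by $4/3$ gives an oracle inequality with leading constant one, and no other multiplier does.

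**Keywords:** Mixture of experts, slope heuristic, minimal penalty, oracle inequality, block-diagonal covariance, random matrices.

## 1. Introduction

The aim of this work is to find the penalty, including its constant, that should be used to choose the number of experts in a high-dimensional MoE model (Jacobs et al., 1991).

### 1.1. MoE models and the slope heuristic

**Definition of the models.** We observe independent responses $Y_n\sim s_0(\cdot\mid x_n)$ in $\mathbb R^Q$ at design points $x_1,\dots,x_N\in[0,1]^P$. Nguyen et al. (2023) estimate $s_0$ by densities of the form

$$
s(y\mid x)=\sum_{k=1}^K g_k(x)\,\phi(y;v_k(x),\Sigma_k),\qquad g_k=\frac{e^{w_k}}{\sum_l e^{w_l}},\tag{1}
$$

with polynomial $w_k$ and $v_k$, and block-diagonal $\Sigma_k$.

**Model selection problem.** They prove a weak oracle inequality for penalties of order $(C+\ln N)\dim$, and calibrate the unknown constant by the slope heuristic of Birgé and Massart (2007). This practice rests on two claims.

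- **(S1)** There is a minimal penalty $\kappa_{\min}\dim$, at which the selected dimension jumps.
- **(S2)** The penalty $2\kappa_{\min}\dim$ is asymptotically optimal.

We prove (S1) and disprove (S2).

### 1.2. Related works

Claims (S1) and (S2) are theorems in several least-squares problems (Birgé and Massart, 2007; Arlot and Massart, 2009), although (S2) can fail for linear smoothers (Arlot and Bach, 2009). Arlot (2019, Section 8.3.2) places the choice of the number of clusters among the open directions. Oracle inequalities for mixtures give sufficient penalties, up to constants or logarithms (Maugis and Michel, 2011; Montuelle and Le Pennec, 2014; Devijver, 2017; Ghosh et al., 2026).

In fixed dimension, the likelihood ratio of an overfitted compact mixture converges to the supremum of a squared Gaussian process (Liu and Shao, 2003; see also Kasahara and Shimotsu, 2019). Watanabe (2009) relates training and generalization errors in such singular models. In high dimension, Doss et al. (2023) and Gassiat and Naulet (2026) obtain optimal rates, up to constants, for density and order estimation in location mixtures.

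The closest exact results concern matrices. Giraud (2011) finds a minimal penalty for rank selection, and Nadler (2010) analyses AIC for the number of signals. The functions in Theorem 1 come from spiked Wigner matrices (Péché, 2006; Benaych-Georges and Nadakuditi, 2011). The number $4/3$ is the squared ratio of the hard threshold $4/\sqrt3$ of Gavish and Donoho (2014) to the spectral edge $2$. What we add is that these quantities govern the global maximum of a mixture likelihood with gates, regression experts and unknown covariances.

### 1.3. Main contributions

Theorem 1 gives the maximized likelihood and the loss of each model. Theorem 2 identifies the minimal penalty $\dim$ and the optimal penalty $\frac43\dim$. In a regular parametric model these would be $\frac12\dim$ and $\dim$. Corollary 3 treats the joint choice of all hyperparameters.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\varepsilon=(Q/N)^{1/2}$. The norm $\|\cdot\|$ is the Euclidean, Frobenius or Hilbert norm, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_p$ is an $L^p$ norm. Limits are taken as $Q\to\infty$. A statement holds *with overwhelming probability* (w.o.p.) if, for all $\delta,p>0$ and all large $Q$, it holds with probability at least $1-Q^{-p}$ and with its $o(1)$ terms bounded by $\delta$.

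**Paper organization.** Section 2 defines the models and the true densities. Section 3 states the results, Section 4 the resulting procedure, and Section 5 their limits. Proofs are in Appendices A and B.

## 2. Collection of models and true densities

### 2.1. Relevant variables, ranks and blocks

A model $S_m$ is indexed by $m=(K,D_W,D_V,B,J,R)$. It consists of the densities (1) with

$$
w_k(x)=\omega_{k0}+\sum_{d=1}^{D_W}\omega_{kd}^\top x_J^d,\qquad v_k(x)=\upsilon_{k0}+\sum_{d=1}^{D_V}\Upsilon_{kd}x_J^d,\qquad \operatorname{rank}\Upsilon_{kd}\le R_d\le|J|.
$$

Here $J\subset[P]$, and powers are taken coordinatewise. Each $\Sigma_k$ lies in the space $\mathrm{Sym}_B$ of symmetric matrices that are block-diagonal for the partition $B$ of $[Q]$. The experts of one model share $B$ and $R$. Degrees may be zero, so ordinary Gaussian mixtures are included. We say that $m$ has *full rank* if $R_d=|J|$ for all $d$. Put

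$$
r=1+\sum_dR_d,\qquad Q_B=\dim\mathrm{Sym}_B,\qquad D=D_m=rQ+Q_B .
$$

Under the conditions of Section 3.1, $D\asymp Q$ and $\dim S_m=KD+O(1)$.

### 2.2. Separated experts and weak splits

Fix constants $a\in(0,1/2]$, $c_*>0$ and $C_*\ge4$. Let $s_*$ be a density of the above form with $K_0$ experts $\phi_j^*=\phi(\cdot;v_j^*,\Sigma_j^*)$ and gate values $g^*_{jn}=g_j^*(x_n)$. A model *covers* $s_*$ if $K\ge K_0$ and the gates and experts of $s_*$ satisfy its constraints.

Relative to $\phi_j^*$, an expert $(v,\Sigma)$ has coordinates

$$
\theta(x)=\Big(\Sigma_j^{*-1/2}(v-v_j^*)(x),\ \tfrac1{\sqrt2}\big(\Sigma_j^{*-1/2}\Sigma\,\Sigma_j^{*-1/2}-I\big)\Big)\in\mathbb V:=\mathbb R^Q\oplus\mathrm{Sym}_B .
$$

We write $\theta_t$ for the part of $\theta$ in block $t$ of $B$.

Choosing $K$ is hard when some clusters are barely visible. To describe this, take a full-rank model and put $b(x)=(1,x_J,\dots,x_J^{D_V})\in\mathbb R^r$. A *weak split* replaces $\phi_j^*$ by a mixture of experts of the model with constant proportions $\pi_k\ge1/C_*$, whose coordinates satisfy, for all $x$,

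$$
\sum_k\pi_k\theta_k=0,\qquad \sum_k\pi_k\,\theta_k\otimes\theta_k=\sum_l\vartheta_l\otimes\vartheta_l,\qquad \max_{k,t}\|\theta_{kt}\|^2\le\varepsilon Q^{-a}.
$$

There are at most $C_*$ *modes* $\vartheta_l(x)=(U_lb(x),\Delta_l)$. Their *strengths*

$$
\lambda_l=\Big(\frac1D\sum_ng^*_{jn}\|\vartheta_l(x_n)\|^4\Big)^{1/2}
$$

are at most $C_*$.

If $D_V=0$, we take the modes orthogonal, which diagonalization always permits. If $D_V\ge1$, we require them to be *balanced*: for some $c_l\ge 0$,

$$
U_l^\top U_{l'}=\delta_{ll'}c_lQM,\qquad\langle\Delta_l,\Delta_{l'}\rangle=\delta_{ll'}c_lQ_B\mu .
$$

Here $M\succ0$ and $\mu>0$ minimize the strictly convex function

$$
\frac1{2ND}\sum_ng^*_{jn}\big(Q\,b(x_n)^\top Mb(x_n)+Q_B\mu\big)^2-Q\ln\det M-Q_B\ln\mu.\tag{2}
$$

This normalization is a version of the position of Lewis (1978). Uniformly random orientations of the modes give weak splits with any prescribed strengths.

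## 3. Main theoretical results

### 3.1. Conditions on the parameter space

**(C1)** $N\ge Q^{1+a}$ and $N,P\le Q^{1/a}$.

**(C2)** In every model, $K$, $D_W$, $D_V$, $|J|$, the block sizes and the absolute values of all gate and mean coefficients are at most $C_*$. The eigenvalues of each $\Sigma_k$ lie in $[1/C_*,C_*]$.

**(C3)** Every polynomial $c_0+\sum_{d\le C_*}c_d^\top x_J^d$ with $|J|\le C_*$ and unit coefficient vector has absolute value at least $c_*$ at all but $N/(4C_*)$ design points.

**(C4)** The density $s_*$ satisfies (C2), with coefficients at most $C_*/2$ in absolute value and eigenvalues in $[2/C_*,C_*/2]$. For $i\ne j$ and all $n$,
$$\|v_i^*(x_n)-v_j^*(x_n)\|+\|\Sigma_i^*-\Sigma_j^*\|\ge\ln Q.$$

The coefficient and eigenvalue bounds are of the kind imposed by Nguyen et al. (2023). Condition (C1) allows $P\gg N$. The separation in (C4) is mild, since experts that differ by a constant in each coordinate are at distance of order $\sqrt Q$.

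### 3.2. Loss functions and penalized maximum likelihood estimator

Let $\mathrm{KL}(s_0,s)$ and $h^2(s_0,s)$ be the averages over the design of the Kullback–Leibler divergence and of $\int(\sqrt{s_0}-\sqrt s)^2dy$. Let $\ell(s)=\sum_n\ln s(Y_n\mid x_n)$, and let $\hat s_m$ maximize $\ell$ on the compact set $S_m$.

Given a collection of models with $K\le K^*$, let $\hat m(\kappa)$ minimize

$$-\ell(\hat s_m)+\kappa\dim S_m .$$

Write $\hat K(\kappa)$ for its number of experts. AIC is the case $\kappa=1$. The *dimension jump* is $\hat\kappa=\inf\{\kappa\ge0:\hat K(\kappa)<K^*\}$.

### 3.3. Exact asymptotics and oracle inequality

Define

$$
\rho(\lambda)=\begin{cases}2,&\lambda\le1,\\ \lambda+1/\lambda,&\lambda>1,\end{cases}\qquad
e(\lambda)=\begin{cases}\lambda^2+4,&\lambda\le1,\\ 2+3/\lambda^2,&\lambda>1.\end{cases}
$$

**Theorem 1.** *Assume (C1)–(C4). Let $m$ cover $s_*$, and put $q=K-K_0$. Suppose either that $s_0=s_*$, or that $m$ has full rank and $s_0$ arises from $s_*$ by weak splits of some experts. List the strengths of all modes as $\lambda_1\ge\lambda_2\ge\cdots$, followed by zeros. Then, w.o.p. and uniformly in $m$ and $s_0$,*

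$$
\ell(\hat s_m)-\ell(s_*)=D\Big[\frac{K_0}2+\frac14\sum_{l\le q}\rho(\lambda_l)^2+o(1)\Big],\tag{3}
$$

$$
N\,\mathrm{KL}(s_0,\hat s_m)=D\Big[\frac{K_0}2+\frac14\sum_{l\le q}e(\lambda_l)+\frac14\sum_{l>q}\lambda_l^2+o(1)\Big].\tag{4}
$$

*In particular, if $s_0=s_*$, both quantities equal $D\,(K-K_0/2+o(1))$.*

**Theorem 2.** *In the setting of Theorem 1, let $K$ range over $[K^*]$ with the other indices fixed. Suppose that $K^*\ge K_0+2$ and $\lambda_{K^*-K_0}\le1$. The following hold w.o.p.*

1. *For fixed $\delta>0$, $\hat K(\kappa)=K^*$ for all $\kappa\le1-\delta$, and $\hat K(\kappa)\le K_0+\#\{l:\lambda_l>1\}$ for all $\kappa\ge1+\delta$. Hence $\hat\kappa=1+o(1)$.*

2. *For $\kappa=\frac43$ and for $\kappa=\frac43\hat\kappa$,*
$$\mathrm{KL}(s_0,\hat s_{\hat m(\kappa)})\le(1+o(1))\min_m\mathrm{KL}(s_0,\hat s_m).\tag{5}$$

3. *For every fixed multiplier $\alpha\ge0$ other than $4/3$, there is a true density with one mode for which (5) fails at $\kappa=\alpha\hat\kappa$.*

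4. *At $\kappa=2\hat\kappa$, for each $1\le L<K^*-K_0$, there are true densities with $L$ modes for which the ratio of the loss to the oracle loss is arbitrarily close to*
$$\frac{2K_0+(3+2\sqrt2)L}{2K_0+(11-6\sqrt2)L}.$$

The last ratio is about $1.73$ when $K_0=L=1$, and approaches $2.318$ for large $L$.

Call a model *remote* if all its members satisfy $h^2(s_*,s)>\varepsilon^2\ln^2Q$.

**Corollary 3.** *Assume (C1)–(C4) and $s_0=s_*$. Take a deterministic collection of polynomially many models, stable under changing $K$ within $[K^*]$, where $K^*>K_0$. Suppose that some model covers $s_*$, and that every model which does not is remote. Then w.o.p. $\hat\kappa=1+o(1)$. Moreover, for each fixed $\kappa>1$, w.o.p. $\hat K(\kappa)=K_0$ and (5) holds over the whole collection.*

**Remark 4.** The usual argument for (S2) is that a superfluous expert raises the likelihood and the loss by equal amounts. Theorem 1 confirms this. But for a mode of strength $\lambda$, the two increments add up to $D(1+\min(1,\lambda^{-2}))$. Only the value at the strength where including the mode breaks even matters for selection. That strength is $\sqrt3$, which gives $4/3$.

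**Main challenges in the proof.** There are three. Means and covariances can cancel to high order, and we show that this is confined to a few blocks. The likelihood has no pointwise uniform Taylor expansion when $N$ is close to $Q$, so we pass to a Gaussian process before expanding. Finally, gates and exceptional blocks give the estimator more freedom than an eigenvalue problem has. A comparison inequality shows that this freedom gains nothing at first order.

## 4. Practical procedure

Fit the models $K=1,\dots,K^*$, locate the dimension jump $\hat\kappa$, and select with the penalty $\frac43\hat\kappa\dim S_m$. Under our conditions one may also use $\frac43\dim S_m$ directly. The guarantee concerns global maximizers, and does not cover local optima of the EM algorithm.

## 5. Conclusion and perspectives

In the regime studied here, the slope heuristic finds the minimal penalty but multiplies it by the wrong number. The results are asymptotic. They do not cover $Q\ge N$, growing block sizes or data-dependent collections. Optimality of $4/3$ is proved for the weak splits of Section 2.2. We make no such claim for unbalanced regression modes, or for splits whose proportions depend on $x$. The bound on the gates matters, since unconstrained mixture likelihood ratios diverge even in dimension one (Hartigan, 1985).

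## References

S. Arlot. Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.*, 160(3), 2019.

S. Arlot and F. Bach. Data-driven calibration of linear estimators with minimal penalties. *NIPS*, 2009.

S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. *JMLR*, 10, 2009.

F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227, 2011.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Relat. Fields*, 138, 2007.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

H. Deng and C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.*, 48, 2020.

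E. Devijver. Joint rank and variable selection for parsimonious estimation in a high-dimensional finite mixture regression model. *J. Multivariate Anal.*, 157, 2017.

N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 51, 2023.

É. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

M. Gavish and D. Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inf. Theory*, 60, 2014.

S. Ghosh, H. Nguyen and A. Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

C. Giraud. Low rank multivariate regression. *Electron. J. Stat.*, 5, 2011.

J. Hartigan. A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conf. in Honor of J. Neyman and J. Kiefer*, 1985.

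R. Jacobs, M. Jordan, S. Nowlan and G. Hinton. Adaptive mixtures of local experts. *Neural Comput.*, 3, 1991.

H. Kasahara and K. Shimotsu. Testing the order of multivariate normal mixture models. arXiv:1902.02920, 2019.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.

E. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 11, 1973.

X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.*, 31, 2003.

C. Maugis and B. Michel. A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM Probab. Stat.*, 15, 2011.

L. Montuelle and E. Le Pennec. Mixture of Gaussian regressions model with logistic weights, a penalized maximum likelihood approach. *Electron. J. Stat.*, 8, 2014.

B. Nadler. Nonparametric detection of signals by information theoretic criteria: performance analysis and an improved estimator. *IEEE Trans. Signal Process.*, 58, 2010.

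T. Nguyen, D. N. Nguyen, H. D. Nguyen and F. Chamroukhi. A non-asymptotic theory for model selection in a high-dimensional mixture of experts via joint rank and variable selection. Preprint, 2023.

S. Péché. The largest eigenvalue of small rank perturbations of Hermitian random matrices. *Probab. Theory Relat. Fields*, 134, 2006.

R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 16, 2007.

H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.*, 34, 1963.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## Appendix A. Proofs of the main results

**Sketch of the proof.** We describe the densities near $s_*$ and replace their log-likelihood process by a Gaussian one. We then bound its maximum from both sides. Perturbing the objective identifies the loss.

Constants $c,C>0$ depend only on $a,c_*,C_*$ and may change between lines. We write $u\prec v$ if $u\le Q^\delta v$ for every $\delta>0$ and all large $Q$. The symbol $\mathbb G$ denotes an isonormal Gaussian process on the Hilbert space at hand.

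A vector is *negligible* if its squared norm is at most $Q^{1-c}$. Over $e^{CQ\ln Q}$ negligible vectors, $\mathbb E\max|\mathbb G|=o(Q)$. Adding negligible vectors to vectors of squared norm $\prec Q$ changes their inner products by $o(Q)$.

### A.1. Two general comparison results

**Lemma 5.** *Let $\xi_1,\dots,\xi_N$ be independent centred vectors indexed by a finite set $\mathcal N$, with $\mathbb Ee^{8\eta|\xi_{ns}|}\le C$. Let $\zeta$ be centred Gaussian with the covariance of $\sum_n\xi_n$. Put $m_3=\max_s\sum_n\|\xi_{ns}\|_6^3$ and $\sigma^2=\max_s\operatorname{Var}\zeta_s$. For deterministic $(d_s)$, $0<\kappa\le\eta$ and $t>0$,*

$$
\Big|\max_s\Big(d_s+\sum_n\xi_{ns}\Big)-\mathbb E\max_s(d_s+\zeta_s)\Big|\le\frac{\ln|\mathcal N|}\eta+C\eta^2m_3+t
$$

*with probability at least $1-2e^{-\kappa t+\kappa^2\sigma^2/2}$.*

For the second result, let $\mathbb V=\bigoplus_\tau\mathbb V_\tau$ be an orthogonal decomposition with $\dim\mathbb V_\tau=Q_\tau$. Divide the coordinates of $\mathbb R^d$, $d\le C$, into types. Type $\tau$ has $d_\tau$ *active* and $d'_\tau$ *passive* coordinates. A *frame* is a linear isometry $A:\mathbb R^d\to\mathbb V$ that sends coordinates of type $\tau$ into $\mathbb V_\tau$.

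**Lemma 6.** *For a finite measure $\nu$, consider in $L^2(\nu;\mathbb R\oplus\mathbb V\oplus\mathbb V^{\otimes2})$ the vectors*

$$\Psi_A=(\alpha_0,A\alpha,A\beta A^\top),\qquad\Psi_0=(0,0,\Theta).$$

*Here $\alpha_0,\alpha,\beta,\Theta$ are fixed functions, $\beta$ and $\Theta$ are positive semidefinite, and $\beta$ is supported on the active coordinates. Suppose that the diagonal blocks $T_\tau$ of $\int\Theta^2d\nu$ have rank at most $C$. Let $\lambda_{\tau1}\ge\lambda_{\tau2}\ge\cdots$ be the eigenvalues of $(2T_\tau/Q_\tau)^{1/2}$. Then, with $\|\Psi\|$ the common norm of the $\Psi_A$,*

$$
\mathbb E\sup_A\big[\mathbb G(\Psi_A)+\langle\Psi_0,\Psi_A\rangle\big]-\tfrac12\|\Psi\|^2\le\sum_\tau Q_\tau\Big[\frac{d'_\tau}2+\frac14\sum_{i\le d_\tau}\rho(\lambda_{\tau i})^2\Big]+C\|\Psi\| .
$$

### A.2. Detail of the proof of Theorem 1

**Step 1: Local structure.** Let $S^{\rm loc}=\{s\in S_m:h^2(s_*,s)\le\varepsilon^2\ln^2Q\}$.

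**Lemma 7.** *Models with $K<K_0$ are remote. If $m$ covers $s_*$, the experts $\phi_k$ of each $s\in S^{\rm loc}$ fall into $K_0$ non-empty groups with the following properties. With sums over group $j$, put $\bar g_{jn}=\sum_kg_k(x_n)$, $\pi_k=g_k(x_n)/\bar g_{jn}$ and $L_{jn}=\sum_k\pi_k\phi_k/\phi_j^*$. Then:*

- *(a) $\sup_x\|\theta_k(x)\|\le Q^{-c}$.*
- *(b) For each fixed $p$, $\sum_n(\|L_{jn}-1\|_p^2+|\bar g_{jn}-g_{jn}^*|^2)\prec Q$, with norms under $\phi_j^*$.*
- *(c) Outside a set $H_j$ of at most $Q^{a/2}$ blocks, the numbers $\sup_x\|\theta_{kt}(x)\|^2$ have sum $\prec\varepsilon$ and maximum $\prec\varepsilon Q^{-a/2}$.*

Call the blocks in $H_j$ *heavy* and the others *light*. Under $\phi_j^*$, the whitened response $y$ has independent standard Gaussian blocks, and

$$\phi_k/\phi_j^*=\prod_t(1+f_{kt}),\qquad \mathbb Ef_{kt}=0 .$$

Let $\mathsf T_t=(y_t,(y_ty_t^\top-I)/\sqrt2)$, which has identity covariance, and let $u_{kt}=\langle\theta_{kt},\mathsf T_t\rangle$. Since blocks have bounded size, $\|f_{kt}-u_{kt}\|_2\le C\|\theta_{kt}\|^2$.

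Put $\varpi_k=\pi_k\prod_{t\in H_j}(1+f_{kt})$ and expand the product over light blocks. Products over distinct sets of blocks are orthogonal. By (c),

$$
L_{jn}-1=\sum_k\varpi_k\Big(1+\sum_tu_{kt}+\sum_{t<t'}u_{kt}u_{kt'}\Big)-1+\text{remainder},\tag{6}
$$

where $t,t'$ are light and the remainder has squared norm $\prec\varepsilon^3+\varepsilon^2Q^{-a/2}$. As $N\varepsilon^2=Q$, the remainders together form a negligible vector.

A weak split satisfies (a) and (c) with $H_j=\emptyset$, and $\sup_x\|\theta_k(x)\|^2\le C\varepsilon$ by (C3). So (6) shows that the $\chi^2$ divergence of $s_0$ from $s_*$ is $O(\varepsilon^2)$ at each $x_n$. Part (b) then also holds for $s_0$, since its proof applies to any bounded number of experts with gates bounded below.

Let $Z_n$ be the expert of $s_*$ that, possibly after splitting, generated $Y_n$. Let $\mathcal H$ be the sum over $n$ of the $L^2$ spaces of $(Z_n,Y_n)$ under $s_*$. Define

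$$L_n=L_{Z_nn}(Y_n),\qquad S_s=(L_n-1)_n\in\mathcal H .$$

Write $L_n^0$ and $S_0$ when $s=s_0$. Thus $L^0_n$ is the density of the true law of $(Z_n,Y_n)$ relative to its law under $s_*$.

Now fix the heavy sets. Let $\nu_j=\sum_ng^*_{jn}\,\delta_n\otimes\mathcal N(0,I)$, a measure on pairs $(n,y_{H_j})$. Let $\theta'_k$ be $\theta_k$ with its heavy blocks set to zero. Define $\Psi_s=(\Psi_{sj})_j$ and $\Psi_0=(\Psi_{0j})_j$ by

$$
\Psi_{sj}=\Big(\sum_k\varpi_k-1,\ \sum_k\varpi_k\theta'_k,\ \frac1{\sqrt2}\sum_k\varpi_k\,\theta'_k\otimes\theta'_k\Big),\qquad\Psi_{0j}=\Big(0,0,\frac1{\sqrt2}\sum_l\vartheta_l\otimes\vartheta_l\Big).\tag{7}
$$

Up to negligible vectors, the family formed by $S_0$ and the $S_s$ with these heavy sets is isometric to the family (7). Indeed, the main term of (6) corresponds isometrically to $\Psi_{sj}$ with the tensors $\theta'_{kt}\otimes\theta'_{kt}$ removed, and these are negligible by (c). The terms of $S_0$ and $\Psi_0$ that meet a heavy block have squared norm $O(N\varepsilon^2Q^{-a/2})$. In particular,

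$$\tfrac12\|S_0\|^2=\tfrac D4\sum_l\lambda_l^2+o(Q).\tag{8}$$

**Step 2: Reduction to a Gaussian process.** The model has $O(Q)$ bounded parameters, in which $\ln s(y\mid x)$ is $Q^C(1+\|y\|^2)$-Lipschitz. We may therefore replace $S_m$ by a net of $e^{CQ\ln Q}$ points whose gates take at most $Q^C$ values. This changes $N\,\mathrm{KL}$, and w.o.p. $\ell$, by at most one.

Since $\mathbb Ee^{(\ell(s)-\ell(s_0))/2}\le e^{-Nh^2(s_0,s)/2}$, w.o.p. all net points satisfy
$$\ell(s)-\ell(s_0)\le CQ\ln Q-Nh^2(s_0,s).$$
The $\chi^2$ bound gives $h^2(s_0,s_*)\le C\varepsilon^2$. By Markov's inequality, it also gives $\ell(s_0)-\ell(s_*)\le CQ$ w.o.p. Hence, w.o.p.,

$$\ell(s)-\ell(s_*)\le-Q\ln Q\quad\text{at all net points outside }S^{\rm loc}.\tag{9}$$

Let $\mathcal N$ be the set of net points in $S^{\rm loc}$. For $s\in\mathcal N$ and $j=Z_n$, write

$$\ln\frac s{s_*}(Y_n\mid x_n)=\ln\frac{\bar g_{jn}}{g^*_{jn}}+\ln L_n+\varrho_n .$$

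We treat the three terms in turn.

*The gate term.* Its sum over $n$ has expectation $-\gamma_s\le0$. By Lemma 7(b), Hoeffding's inequality and a union bound over gates and groupings, the sum is $-\gamma_s+o(Q)$ w.o.p.

*The remainder.* Let $\tau_i=g^*_{in}\phi_i^*/s_*$. Then

$$\ln\tau_j\le\varrho_n\le\ln(1+X),\qquad X=C\sum_{i\ne j}\tau_iL_{in}/L_{jn}.$$

By (C4) and (15) below, $\int\sqrt{\phi_i^*\phi_j^*}\le e^{-c\ln^2Q}$. By (a) and Gaussian integration,

$$\int L_{jn}^p\,\phi_j^*\le C\qquad\text{for }|p|\le\ln^3Q.\tag{10}$$

For $1\le p\le2\ln^{3/2}Q$ we have $\tau_i^p\le C(\phi_i^*/\phi_j^*)^{1/2}$. Two applications of Cauchy–Schwarz give

$$
\int\Big(\frac{\tau_iL_{in}}{L_{jn}}\Big)^p\phi_j^*\le C\Big(\int\sqrt{\phi_i^*\phi_j^*}\Big)^{1/2}\Big(\int L_{in}^{4p}\phi_i^*\int L_{jn}^{-4p}\phi_j^*\Big)^{1/4}\le Ce^{-c\ln^2Q}.
$$

A third application passes to the true law. Since $(1+X)^p\le1+2^p(X+X^p)$, we obtain $\mathbb E(1+X)^p\le1+1/N$ for $p=\ln^{3/2}Q$. A union bound gives $\max_{\mathcal N}\sum_n(\varrho_n)_+=o(Q)$ w.o.p.

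The lower bound $\ln\tau_j$ does not depend on $s$. Also $|\ln\tau_j|\le C\sum_{i\ne j}(\phi_i^*/\phi_j^*)^{1/4}$, whose expectation is at most $Ce^{-c\ln^2Q}$. Thus $\sum_n|\varrho_n|=o(Q)$, in expectation for each $s$ and w.o.p. uniformly on $\mathcal N$.

*The main term.* Put $\xi_{ns}=\ln L_n-\mathbb E\ln L_n$. The error of the Taylor polynomial of degree $i\le2$ of $\ln L$ at $1$ is at most $|L-1|^{i+1}(1+1/L)$. For fixed $p$, the norms $\|L_n-1\|_p$ and $\|L_n^0-1\|_p$ are $O(Q^{-c})$ by (a). Their squares have sum $\prec Q$ by (b). Hölder's inequality and (10) therefore give

$$\sum_n\mathbb E\ln L_n=\langle S_0,S_s\rangle-\tfrac12\|S_s\|^2+o(Q),\qquad m_3\le Q^{1-c},\qquad\sigma^2\prec Q .$$

They also show that $(\sqrt{L_n^0}\,\xi_{ns})_n-S_s$ is negligible. The statements about expectations apply to $s=s_0$ too. Consequently, w.o.p. and uniformly on $\mathcal N$,

$$
\begin{aligned}
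\ell(s)-\ell(s_*)&=\sum_n\xi_{ns}+\langle S_0,S_s\rangle-\tfrac12\|S_s\|^2-\gamma_s+o(Q),\\
N\,\mathrm{KL}(s_0,s)&=\tfrac12\|S_s-S_0\|^2+\gamma_s+o(Q).
\end{aligned}\tag{11}
$$

Apply Lemma 5 with $\eta=\ln^2Q$, $\kappa=Q^{-1/2}$ and $t=Q^{3/4}$. Its hypothesis follows from (10). For any deterministic $(d_s)$, on $\mathcal N$ or on a fixed subset, w.o.p.

$$\max_s\Big(d_s+\sum_n\xi_{ns}\Big)=\mathbb E\max_s\big(d_s+\mathbb G(S_s)\big)+o(Q).\tag{12}$$

**Step 3: Normalization.** Fix $j$. If $m$ does not have full rank, set $b(x)=(1,O_1x_J,\dots,O_{D_V}x_J^{D_V})$ in (2). Here $O_d$ has $R_d$ orthonormal rows whose span contains the rows of $\Upsilon^*_{jd}$.

For $z=(U,\Delta)\in\mathbb R^{Q\times r}\oplus\mathrm{Sym}_B=\mathbb R^D$, put

$$\Phi_nz=\big(UM^{1/2}b(x_n),\sqrt\mu\,\Delta\big).$$

By (C3), the function (2) divided by $D$ is uniformly coercive. So $\mu$ and the eigenvalues of $M$ lie in $[c,C]$. The first-order conditions read

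$$\sum_ng^*_{jn}\|\Phi_n\|^2\,\Phi_n^\top\Phi_n=ND\,I,\qquad\text{whence}\qquad\sum_ng^*_{jn}\|\Phi_n\|^4=ND^2.\tag{13}$$

Call vectors $z_l^0=(U_l^0,\Delta_l^0)$ a *standard family* if
$$U_l^{0\top}U^0_{l'}=\delta_{ll'}\tfrac QDI,\qquad\langle\Delta^0_l,\Delta^0_{l'}\rangle=\delta_{ll'}\tfrac{Q_B}D .$$
When $D_V=0$, $\Phi_n$ is a multiple of the identity, and we only require orthonormality. In both cases the modes of expert $j$ are

$$\vartheta_l(x_n)=\lambda_l^{1/2}(D/N)^{1/4}\,\Phi_nz_l^0$$

for a standard family.

**Step 4: Upper bound.** Put $\Gamma(u)=D[K_0/2+\frac14\sum_{l\le q}\rho(u\lambda_l)^2]$. We claim that, for fixed $u,u'\in[1/2,2]$,

$$\mathbb E\max_{\mathcal N}\Big[\mathbb G(S_s)+u\langle S_0,S_s\rangle-\frac{u'}2\|S_s\|^2\Big]\le\frac{\Gamma(u)}{u'}+o(Q).\tag{14}$$

Consider group $j$, with experts numbered $0,\dots,q_j$. If $D_V=0$, use the single type $\mathbb V$, with $q_j$ active coordinates and one passive coordinate. Otherwise use three types:

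- $\mathbb V_0$ is $\{0\}$ if $m$ has full rank, and is otherwise spanned by the light parts of the vectors $\Sigma_j^{*-1/2}v_j^*(x)$. It has $\dim\mathbb V_0=O(1)$ coordinates, all active.
- $\mathbb V_1$ is its orthogonal complement in $\mathbb R^Q$. It has $q_jr$ active and $r$ passive coordinates.
- $\mathbb V_2=\mathrm{Sym}_B$. It has $q_j$ active coordinates and one passive coordinate.

By the rank constraints, there is a frame whose active columns span all values of $\theta'_1,\dots,\theta'_{q_j}$, and whose range contains all values of $\theta'_0$.

Averaging (6) over the heavy blocks and taking the first-order part gives $\sum_n\|\sum_k\pi_k\theta'_k(x_n)\|^2\prec Q$. Since $\pi_0\ge c$, the passive component of $\theta'_0$ obeys the same bound. Deleting it from the third entry of (7) changes $\Psi_{sj}$ by a vector of squared norm $\prec\varepsilon Q$, which is negligible. After this, $\Psi_{sj}$ has the form $\Psi_A$ of Lemma 6.

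The functions $(\alpha_0,\alpha,\beta)$ are determined by the groups, the heavy sets and $O(Q^{a/2})$ bounded numbers. These numbers are the gate coefficients, the heavy coefficients, and the coefficients of the $\theta'_k$ in the frame. Rounding them to precision $Q^{-C}$ divides $\mathcal N$ into $\exp(CQ^{a/2}\ln Q)$ classes. Within a class, only the frames vary, up to negligible errors. By Gaussian concentration and $\|S_s\|^2\prec Q$, the left side of (14) exceeds the largest expected maximum over one class by $o(Q)$.

It remains to compute the blocks $T_\tau$ for $\Psi_{0j}$. They vanish if there is no split. If $D_V=0$, the eigenvalues are $D\lambda_l^2/2$. Otherwise the modes are orthogonal at each $x_n$, and (13) gives

$$T_1=\frac D2\sum_l\lambda_l^2\,U_l^0U_l^{0\top},\qquad T_2=\frac D2\sum_l\lambda_l^2\,\Delta_l^0\otimes\Delta_l^0 .$$

So the numbers $\lambda_{\tau i}$ are the strengths in group $j$, each repeated $r$ times for type 1 and once for type 2.

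Apply Lemma 6 to $u'\Psi_A$ and $u\Psi_{0j}$. Group $j$ contributes at most

$$\frac D{u'}\Big[\frac12+\frac14\sum_{l\le q_j}\rho(u\lambda_{l}^{(j)})^2\Big]+o(Q),$$

where $\lambda^{(j)}_l$ are its ordered strengths. Since $\sum_jq_j=q$, summing over $j$ proves (14).

**Step 5: Lower bound.** Choose the $q_j$ so that they select the $q$ largest strengths. Replace expert $j$ of $s_*$ by $q_j+1$ experts with gate scores $w_j^*-\ln(q_j+1)$. Then $\gamma_s=0$. We work in one group and drop $j$ from the strengths.

Choose numbers $e_{kl}$, $l\le q_j$, such that the averages over $k$ of $e_{kl}$ and $e_{kl}e_{kl'}$ are $0$ and $\delta_{ll'}$. With $\rho_l=\rho(\lambda_l)$, set

$$\theta_k(x_n)=\Phi_n\Big(\bar z+(D/N)^{1/4}\sum_le_{kl}\,\rho_l^{1/2}z_l\Big).$$

We allow $\|\bar z\|\le C\varepsilon$ and $\|z_l\|\le2$, with every block of $z_l$ of squared norm at most $Q^{-a/2}$. These densities lie in $S_m$ by (C4) and the choice of $b$. They lie in $S^{\rm loc}$ by (6), with no heavy blocks. We include a $Q^{-C}$-net of them in $\mathcal N$. Up to a negligible vector,

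$$\Psi_{sj}=\Big(0,\ \Phi_n\bar z,\ \sqrt{\tfrac D{2N}}\sum_l\rho_l\,\Phi_nz_l\otimes\Phi_nz_l\Big).$$

The objective $\mathbb G(\Psi_{sj})+\langle\Psi_{0j},\Psi_{sj}\rangle-\frac12\|\Psi_{sj}\|^2$ is a sum of a term in $\bar z$ and a term in the $z_l$. The first has maximum $\frac12\chi^2_D=D/2+o_P(Q)$, attained at some $\|\bar z\|\le C\varepsilon$ with probability tending to one. The Gaussian part of the second is $\frac D2\sum_l\rho_l\,z_l^\top\mathbf Xz_l$, where

$$\mathbf X=\sqrt{\tfrac2{ND}}\sum_n\sqrt{g^*_{jn}}\;\Phi_n^\top\mathbf W_n\Phi_n .$$

The $\mathbf W_n$ are independent standard Gaussian elements of the space of symmetric matrices on $\mathbb V$.

**Lemma 8.** *Let $(z_l^0)$ be a standard family of bounded size, let $\psi,\psi'$ be fixed polynomials, and let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Uniformly over $E\in\{I\}\cup\{\Phi_n^\top\Phi_n:n\le N\}$,*

$$\langle\psi(\mathbf X)z_l^0,\,E\,\psi'(\mathbf X)z^0_{l'}\rangle=\delta_{ll'}\frac{\operatorname{tr}E}D\int\psi\psi'\,d\,\mathrm{sc}+o_P(1).$$

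Take the true $z_l^0$ for the selected modes with $\lambda_l>1$. Complete them uniformly at random to a standard family of size $q_j$. The other true modes contribute non-negatively to $\langle\Psi_{0j},\Psi_{sj}\rangle$, so we may set their strengths to zero. This leaves every $\rho_l$ unchanged.

Put $z_l=\psi_l(\mathbf X)z_l^0$ with $\int\psi_l^2\,d\,\mathrm{sc}=1$. By Lemma 8 and (13), the second term is at least

$$\frac D2\sum_l\Big[\rho_l\Big(\int t\,\psi_l(t)^2\,d\,\mathrm{sc}+\lambda_l\Big(\int\psi_l\,d\,\mathrm{sc}\Big)^2\Big)-\frac{\rho_l^2}2\Big]+o_P(Q).$$

The orthonormal polynomials of $\mathrm{sc}$ satisfy $tP_i=P_{i+1}+P_{i-1}$. Take $\psi_l$ proportional to a long partial sum of $\sum_ix^iP_i$, with $0\le x<1$. The inner bracket then approaches $2x+\lambda_l(1-x^2)$, whose supremum over $x$ is $\rho_l$. So for any fixed $\delta>0$, the second term can be made at least $\frac D4\sum_l\rho_l^2-\delta Q$ with probability tending to one.

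These $z_l$ satisfy the block constraint. Their components along the columns of the retained true modes have squared block norms $O(Q^{-a})$, by the definition of a weak split and (C3). The orthogonal components are uniformly oriented, by rotation invariance, so their squared block norms are $\prec1/Q$ with probability tending to one.

Passing to the net costs $o_P(1)$, and Gaussian concentration turns the bound into one on the expectation. Summing over $j$ and using (11) and (12), we obtain $\ell(\hat s_m)-\ell(s_*)\ge\Gamma(1)-o(Q)$ w.o.p.

**Step 6: Conclusion.** Together with (9), (11), (12) and (14), Step 5 proves (3). It also shows that the net point $s$ closest to $\hat s_m$ has $\gamma_s=o(Q)$. Comparing its objective at $(u,u')$ and at $(1,1)$ gives, w.o.p.,

$$(u-1)\langle S_0,S_s\rangle-\frac{u'-1}2\|S_s\|^2\le\frac{\Gamma(u)}{u'}-\Gamma(1)+o(Q).$$

The function $\Gamma/D$ has a uniformly Lipschitz derivative. Take $(u,u')=(1\pm\delta,1)$ and $(1,1\pm\delta)$, with $\delta$ arbitrarily small. We get

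$$\langle S_0,S_s\rangle=\Gamma'(1)+o(Q),\qquad\tfrac12\|S_s\|^2=\Gamma(1)+o(Q).$$

By (8) and (11), $N\,\mathrm{KL}(s_0,\hat s_m)=\frac D4\sum_l\lambda_l^2-\Gamma'(1)+\Gamma(1)+o(Q)$. Since $\lambda^2-2\lambda\rho(\lambda)\rho'(\lambda)+\rho(\lambda)^2=e(\lambda)$, this is (4). ∎

### A.3. Proofs of Theorem 2 and Corollary 3

By (9), remote models are not selected for bounded $\kappa$. They are not oracles either, since their loss is of order at least $\varepsilon^2\ln^2Q$.

By Theorem 1, adding expert number $K_0+l$ changes the criterion and $N\,\mathrm{KL}$ respectively by

$$D\big(\kappa-\tfrac14\rho(\lambda_l)^2+o(1)\big)\qquad\text{and}\qquad\tfrac D4\big(e(\lambda_l)-\lambda_l^2+o(1)\big).$$

The leading term of the first increment is non-decreasing in $l$. So for every $\delta>0$, the procedure includes each $l$ with $\rho(\lambda_l)^2/4\ge\kappa+\delta$, and none with $\rho(\lambda_l)^2/4\le\kappa-\delta$.

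Now $\rho^2/4\ge1$, with equality exactly when $\lambda\le1$, and $\hat K(\kappa)$ is non-increasing. This proves part 1.

The continuous functions $\frac43-\frac14\rho(\lambda)^2$ and $e(\lambda)-\lambda^2$ are both positive for $\lambda<\sqrt3$ and negative for $\lambda>\sqrt3$. At $\kappa=\frac43+o(1)$, the procedure therefore disagrees with the oracle only on modes with $\lambda_l=\sqrt3+o(1)$. These change $N\,\mathrm{KL}$ by $o(Q)$, while the oracle value is at least $K_0D/2-o(Q)$. This proves part 2.

For part 3, choose one mode with $1<\lambda<2$ such that $\rho(\lambda)^2/4$ lies strictly between $\alpha$ and $4/3$. The procedure and the oracle then make opposite decisions on it, at a cost of order $Q$.

For part 4, note that $\rho(1+\sqrt2)^2/4=2$. Take $L$ modes with a common strength just below $1+\sqrt2$. The procedure omits them and the oracle keeps them. Now use (4), with $(1+\sqrt2)^2=3+2\sqrt2$ and $e(1+\sqrt2)=11-6\sqrt2$.

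In Corollary 3, Theorem 1 holds simultaneously for all covering models. Up to a common term, their criterion is $D_m[(\kappa-1)K+K_0/2]+o(Q)$. For $\kappa\le1-\delta$, every minimizer has $K=K^*$. For fixed $\kappa>1$, every minimizer has $K=K_0$ and minimizes $D_m$ up to $o(Q)$. It then minimizes (4) up to $o(Q)$. ∎

## Appendix B. Lemma proofs

### B.1. Proof of Lemma 5

We use Lindeberg's method for a smoothed maximum, randomized in the spirit of Deng and Zhang (2020). Let $f(W)=\eta^{-1}\ln\sum_se^{\eta(d_s+W_s)}$. It exceeds the maximum by at most $\eta^{-1}\ln|\mathcal N|$. Put $p_s=\partial_sf$, $\Lambda=e^{\pm\kappa f}$ and $\theta=\pm\kappa/\eta\in[-1,1]$. Then

$$\Lambda(W+tz)=\Lambda(W)A(t)^\theta,\qquad A(t)=\sum_sp_s(W)e^{t\eta z_s}\ge e^{t\eta\bar z},\qquad\bar z=\sum_sp_s(W)z_s.$$

By Hölder's inequality, for $0\le t\le1$,

$$|(A^\theta)'''(t)|\le C\kappa\eta^2e^{2\eta|\bar z|}\sum_sp_s(W)|z_s|^3e^{\eta|z_s|}.$$

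Let $\zeta_n$ be independent Gaussian vectors with the covariances of the $\xi_n$. For $z=\xi_n$ or $z=\zeta_n$, the right side has expectation at most $C\kappa\eta^2\sum_sp_s(W)\|\xi_{ns}\|_6^3$.

Independently for each $n$, let $z_n$ equal $\xi_n$ with probability $\tau$ and $\zeta_n$ otherwise. Put $W=\sum_nz_n$ and $W^{(n)}=W-z_n$. The first two moments match, so

$$\Big|\frac d{d\tau}\mathbb E\Lambda(W)\Big|\le C\kappa\eta^2\sum_{n,s}\|\xi_{ns}\|_6^3\;\mathbb E(\Lambda p_s)(W^{(n)}).$$

Next, $(\Lambda p_s)(W)=(\Lambda p_s)(W^{(n)})\,e^{\eta z_{ns}}A(1)^{\theta-1}$, with $A$ computed at $W^{(n)}$. By Jensen's inequality, the product of the last two factors has conditional mean at least $(\mathbb E[A(1)\mid W^{(n)}])^{\theta-1}\ge c$. Since $\sum_sp_s=1$, the derivative is at most $C\kappa\eta^2m_3\,\mathbb E\Lambda(W)$ in absolute value.

Integrating over $\tau$ and applying Gaussian concentration to $f(\zeta)$ gives

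$$\mathbb Ee^{\pm\kappa[f(\sum_n\xi_n)-\mathbb Ef(\zeta)]}\le e^{C\kappa\eta^2m_3+\kappa^2\sigma^2/2}.$$

Markov's inequality concludes. ∎

### B.2. Proof of Lemma 6

For frames $A,A'$, put $F=I-A^\top A'$. Since $\beta\succeq0$,

$$2\|(A-A')\beta\|^2-\|A\beta A^\top-A'\beta A'^\top\|^2=2\operatorname{tr}(\beta F\beta F^\top)\ge0.$$

Let $\Xi=\int(\alpha\alpha^\top+2\beta^2)d\nu$. The increments of $\mathbb G(\Psi_A)$ thus have variance at most those of $\sum_i\langle G_i,a_i\rangle$. Here $a_i$ are the columns of $A$, and the $G_i$ are centred Gaussian vectors with $\operatorname{Cov}(G_i,G_{i'})=\Xi_{ii'}I$.

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (see Chatterjee, 2005). We may therefore use the linear process.

Let $A_\tau$ and $\Xi_\tau$ be the restrictions of $A$ and $\Xi$ to the active coordinates of type $\tau$, and put $E_\tau=(\Xi_\tau/2)^{1/2}$. Then

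$$\|\Psi\|^2\ge\sum_\tau\|E_\tau\|^2+\sum_{i\text{ passive}}\Xi_{ii}.$$

A passive coordinate of type $\tau$ contributes at most $\sqrt{Q_\tau\Xi_{ii}}-\Xi_{ii}/2\le Q_\tau/2$.

The active part of the process for type $\tau$ is $\sqrt2\langle G,A_\tau E_\tau\rangle$, with $G$ a standard Gaussian $Q_\tau\times d_\tau$ matrix. Let $\Pi$ project on the range of $T_\tau$. Both $(\|G\|_{\rm op}-\sqrt{Q_\tau})_+$ and $\|\Pi G\|$ have bounded expectation. So this part is at most $\sqrt{2Q_\tau}\|(I-\Pi)A_\tau E_\tau\|_*$, plus a term that is free of $A$ and has mean at most $C\|\Psi\|$.

Lieb (1973) proved that $(T,T')\mapsto\operatorname{tr}(T^{1/2}AT'^{1/2}A^\top)$ is jointly concave on pairs of positive semidefinite matrices. It is also homogeneous of degree one. Apply Jensen's inequality to $(\Theta^2,\beta^2)$, and then average over sign changes of the types. This gives

$$\langle\Psi_0,\Psi_A\rangle=\int\operatorname{tr}(\Theta A\beta A^\top)d\nu\le\sum_\tau\operatorname{tr}(T_\tau^{1/2}A_\tau E_\tau A_\tau^\top),$$

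where we also used $\int\beta^2d\nu\preceq\Xi/2$ and operator monotonicity of the square root.

With $\Lambda=(2T_\tau/Q_\tau)^{1/2}$, the two contributions of type $\tau$ add up to at most $\sqrt{Q_\tau/2}\;\Omega(E_\tau)$, where

$$\Omega(E)=2\|(I-\Pi)A_\tau E\|_*+\operatorname{tr}(\Lambda A_\tau EA_\tau^\top).$$

First let $E$ be a projection of rank $i$. Choose an orthonormal basis of the range of $A_\tau E$ whose images under $\Pi$ are orthogonal. Write these images as $\sqrt{1-x_l^2}\,o_l$, with $x_l\in[0,1]$ and $o_l$ orthonormal or zero. Then

$$\Omega(E)=\sum_{l\le i}\big[2x_l+(1-x_l^2)\,o_l^\top\Lambda o_l\big]\le\sum_{l\le i}\rho(o_l^\top\Lambda o_l)\le\sum_{l\le i}\rho(\lambda_{\tau l}).$$

The last step is weak majorization, since $\rho(\lambda)=\max_{0\le x\le1}[2x+\lambda(1-x^2)]$ is convex and non-decreasing.

A general $E\succeq0$, with eigenvalues $e_1\ge e_2\ge\cdots$, is a positive combination of nested spectral projections. As $\Omega$ is sublinear, $\Omega(E)\le\sum_le_l\rho(\lambda_{\tau l})$. Finally, $\sqrt{Q_\tau/2}\,e_l\rho-e_l^2/2\le Q_\tau\rho^2/4$. ∎

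### B.3. Proof of Lemma 7

**Grouping.** For Gaussians with eigenvalues in a fixed compact subset of $(0,\infty)$, the explicit formula for the affinity gives

$$-\ln\int\sqrt{\phi(\cdot;v,\Sigma)\,\phi(\cdot;v',\Sigma')}\asymp\|v-v'\|^2+\|\Sigma-\Sigma'\|^2.\tag{15}$$

Let $h_n$ be the Hellinger distance between $s$ and $s_*$ at $x_n$. At least $N/2$ indices have $h_n^2\le2\varepsilon^2\ln^2Q$. Fix one of them.

By (C2), $c\phi_k\le s$. So $\phi_k$ has affinity bounded below with $s_*$, and hence with some $\phi_j^*$. By (15) and (C4), $\phi_k$ is at bounded parameter distance from this $\phi_j^*$, and at distance at least $c\ln Q$ from the others. Assign $k$ to group $j$. Subadditivity of the square root in $\int\sqrt{ss_*}$ gives

$$\sum_j\int\Big(\sqrt{\bar g_{jn}L_{jn}}-\sqrt{g_{jn}^*}\Big)^2\phi_j^*\le h_n^2+Ce^{-c\ln^2Q}.$$

Thus all groups are non-empty, which forces $K\ge K_0$, and

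$$|\bar g_{jn}-g^*_{jn}|+\|\sqrt{L_{jn}}-1\|_2\le C(h_n+1/N).\tag{16}$$

Project the whitened mixture of group $j$ on any unit vector. The result is a univariate Gaussian mixture $f$ with weights at least $c$, and with means $m_k$ and variances $\sigma_k^2$ in a fixed compact set. The function $\int(f-\phi(\cdot;0,1))^2$ is analytic in these parameters. By identifiability (Teicher, 1963), it vanishes only where $\sum_k(m_k^2+(\sigma_k^2-1)^2)$ does.

Łojasiewicz's inequality states that if $F,G$ are analytic near a compact semialgebraic set, and $F=0$ implies $G=0$ on that set, then $|G|\le C|F|^c$ there (Bierstone and Milman, 1988). With (16), it shows that the mean part of $\theta_k(x_n)$ and the operator norm of its covariance part are at most $Q^{-c}$.

Each $k$ is assigned to one and the same $j$ for at least $N/(2K_0)$ indices. Apply (C3) to each scalar projection of $v_k-v_j^*$. The bound on the mean part then holds for all $x$. The groups therefore do not depend on $n$, and (16) holds for every $n$. At this stage we also know that $\|\theta_k\|\le C$.

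**Part (b).** These bounds make every fixed moment of $L=L_{jn}$ bounded. The same holds for the ratio $L^{(\varsigma)}$ obtained by multiplying the mean coordinates by a fixed $\varsigma>1$ and the covariance coordinates by $\varsigma^2$. By Mehler's formula, this multiplies the Hermite component $L_{[i]}$ of degree $i$ by $\varsigma^i$.

Fix $p>2$ and $\delta\in(0,1)$, and choose $\varsigma^{2\delta}=p-1$. Gaussian hypercontractivity and Hölder's inequality give

$$\|L-1\|_p^2\le\sum_{i\ge1}(p-1)^i\|L_{[i]}\|_2^2\le\|L-1\|_2^{2(1-\delta)}\,\|L^{(\varsigma)}\|_2^{2\delta}.$$

Hölder's inequality also gives $\|L-1\|_2\le C_\delta\|\sqrt L-1\|_2^{1-\delta}$. By (16) and (C1), $\|L-1\|_p\prec h_n+1/N$. This proves (b).

**Parts (a) and (c).** The argument resembles the critical index of Servedio (2007). In group $j$, put $a_t^2=N^{-1}\sum_{n,k}\|\theta_{kt}(x_n)\|^2$. By (C3), $\sup_x\|\theta_{kt}(x)\|^2\le Ca_t^2$. Order the blocks so that $a_1\ge a_2\ge\cdots$, and put $A_i=\sum_{t>i}a_t^2$. We know that $a_1\le Q^{-c}$ and $A_0\le C$.

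The orthogonal component of $L_{jn}-1$ that involves exactly two blocks, both beyond $i$, has squared norm

$$\frac12\sum_{k,k'}\pi_k\pi_{k'}\Big[\Big(\sum_{t>i}\langle f_{kt},f_{k't}\rangle\Big)^2-\sum_{t>i}\langle f_{kt},f_{k't}\rangle^2\Big].$$

Keep only $k=k'$ in the positive term, use $\|f_{kt}\|_2\asymp\|\theta_{kt}\|$, and average over $n$. By Jensen's inequality and (b),

$$cA_i^2-Ca_{i+1}^2A_i\le\chi^2:=\frac1N\sum_n\|L_{jn}-1\|_2^2\prec\varepsilon^2 .$$

So as long as $A_i>C\chi$, we have $a_{i+1}^2\ge cA_i$, and therefore $A_{i+1}\le(1-c)A_i$. Hence $A_{i_0}\prec\varepsilon$ for some $i_0\le C\ln Q$.

It follows that $A_0\le i_0a_1^2+A_{i_0}\le Q^{-c}$, which is (a). Let $H_j$ consist of the first $\lfloor Q^{a/2}\rfloor$ blocks. Outside it, $a_t^2\le A_{i_0}/(|H_j|-i_0)\prec\varepsilon Q^{-a/2}$, which gives (c). ∎

### B.4. Proof of Lemma 8

Put $E_n=\Phi_n^\top\Phi_n$. These matrices have bounded operator norm and lie in a space of dimension at most $r^2+1$. So it suffices to treat one matrix $E$ at a time.

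For a deterministic symmetric $F$, we have $\operatorname{Var}\langle\mathbf X,F\rangle\le C\|F\|^2/D$. A net of the unit sphere then shows that $\|\mathbf X\|_{\rm op}$ has bounded moments. The Gaussian Poincaré inequality gives $\operatorname{Var}(D^{-1}\operatorname{tr}E\mathbf X^i)\to0$ for each $i$. Moreover,

$$\mathcal S(F):=\mathbb E[\mathbf XF\mathbf X]=\frac1{ND}\sum_ng^*_{jn}\big[\operatorname{tr}(E_nF)E_n+E_nFE_n\big].$$

The second terms contribute $O(\|F\|_{\rm op}/D)$. By (13), the first terms sum to $I$ when $F=I$. Gaussian integration by parts gives

$$\mathbb E\mathbf X^{k+1}=\sum_{i=0}^{k-1}\mathbb E\big[\mathcal S(\mathbf X^i)\,\mathbf X^{k-1-i}\big].$$

By induction and concentration of the traces, $\mathbb E\mathbf X^k=c_kI+o(1)$ in operator norm, where $c_0=1$, $c_1=0$ and $c_{k+1}=\sum_ic_ic_{k-1-i}$. These are the moments of $\mathrm{sc}$. Hence

$$D^{-1}\operatorname{tr}\big(E\,\psi'(\mathbf X)\psi(\mathbf X)\big)=\frac{\operatorname{tr}E}D\int\psi\psi'\,d\,\mathrm{sc}+o_P(1).$$

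By Chebyshev's inequality, the lemma follows when the $z_l^0$ are replaced by independent $\mathcal N(0,I/D)$ vectors, independent of $\mathbf X$. By polar decomposition, such vectors lie within $o_P(1)$ of a standard family.

Finally, the group $O(Q)\times O(Q_B)$, or $O(D)$ when $D_V=0$, acts transitively on standard families. It preserves the law of $\mathbf X$ and commutes with every $E_n$. The conclusion therefore holds for every standard family. ∎
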